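# A Short Proof of the Stability Theorem for Dynamic Control Allocation

Claude

*Autonomous unpublished manuscript*

**When no actuator saturates, Härkegård's dynamic control allocator acts as a linear filter. His stability theorem assumes a control effectiveness matrix of full row rank and symmetric position and rate weights whose squares have a nonsingular sum. It states that the filter poles are real, lie between 0 and 1, and differ from 1 if the position weight is nonsingular. In this paper we prove the full theorem by multiplying the eigenvalue equation by a single row vector. The result is that every nonzero pole equals the share of the rate penalty in the total penalty on its eigenvector. No singular values or matrix norm estimates are needed. Under the same assumptions, the formula also shows exactly which singular position weights give asymptotic stability.**

## Introduction

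A VEHICLE with redundant actuators can produce a demanded moment in many ways, and a control allocator has to choose among them. An allocator with memory can let this choice depend on frequency, so that fast actuators handle the transients and others carry the steady load. It then has dynamics of its own, whose stability must be established.

Härkegård[1] obtains such an allocator from a quadratic program with penalties on both actuator positions and actuator rates. Away from saturation its solution is a linear recursion with a state matrix $F$. Filter formulations with rate penalties remain in use, for example in the allocator of Autenrieb and Gruhn[2] for hypersonic glide vehicles.

The main result of Ref. 1, Theorem 2 there, places the eigenvalues of $F$ in $[0,1]$, and in $[0,1)$ if the position weight is nonsingular, under the rank and weight assumptions recalled in the next two sections. The original proof is the only one we know of for this filter. It factors a projector by a singular value decomposition and then reverses a matrix product, which preserves the nonzero eigenvalues. These are identified as squared singular values, giving the lower bound. The upper bound follows from submultiplicativity of the spectral norm, a change of variables, and an estimate of the supremum of a Rayleigh quotient.

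A related eigenvalue problem occurs in the preconditioning of saddle-point systems. Keller et al.[3] reduce the spectrum of a constraint-preconditioned matrix to a generalized eigenvalue problem on the nullspace of the constraints; see also Refs. 4 and 5. The stability theorem could be deduced from their result by embedding $F$ in a larger block matrix, but that route requires the reduction theorem and still leaves the reduced problem to be bounded.

In this paper we borrow only an elementary device familiar from that field: when an eigenvector satisfies the constraints, taking the inner product with it removes the multiplier term. Applied directly to $F$, this shows that each nonzero eigenvalue is *equal* to a value of the quotient that appears as an upper estimate at the end of the proof in Ref. 1. Reality, both bounds, and strictness then follow together, and all the earlier steps of that proof can be omitted. The theorem is Härkegård's and the device is standard. Our contribution is the shorter proof.

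For completeness we also prove the other two theorems of Ref. 1, with the same numbering. The proof of Theorem 2 uses neither of them, nor any cited result.

## Control-Allocation Problem Formulation

Let $u(t)\in\mathbb{R}^m$ be the actuator commands and $v(t)\in\mathbb{R}^k$ the virtual control demand, sampled with period $T$. The allocator is to satisfy

$$Bu(t)=v(t) \tag{1}$$

where the control effectiveness matrix $B\in\mathbb{R}^{k\times m}$ has full row rank throughout the paper.

Eigenvalues are not known in advance to be real, so we allow complex vectors. We write $x^*$ for the conjugate transpose, $\|x\|^2=x^*x$, and $\mathcal N(A)$ for the nullspace of $A$. The pseudoinverse of a real matrix $A$ of full row rank is $A^\dagger=A^T(AA^T)^{-1}$.

## Dynamic Control Allocation

The allocator of Ref. 1 first meets Eq. (1) as closely as the position and rate limits permit. It uses any remaining freedom to minimize

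$$J(u)=\|W_1[u-u_s(t)]\|^2+\|W_2[u-u(t-T)]\|^2 \tag{2}$$

Here $u_s$ is the preferred steady-state command, $W_1$ is the position weight, and $W_2$ is the rate weight. We take $B$, $W_1$, and $W_2$ to be constant and make the same assumption as Ref. 1.

*Assumption 1:* The matrices $W_1,W_2\in\mathbb{R}^{m\times m}$ are symmetric, and the symmetric square root $W=(W_1^2+W_2^2)^{1/2}$ is nonsingular.

Thus, for every nonzero $x\in\mathbb{C}^m$,

$$\|Wx\|^2=x^*W^2x=\|W_1x\|^2+\|W_2x\|^2>0 \tag{3}$$

## Nonsaturated Case

With the actuator limits inactive, the allocation problem is

$$\min_u J(u)\qquad\text{subject to}\qquad Bu=v(t) \tag{4}$$

### Explicit Solution

The solution is expressed in terms of the matrices

$$G=W^{-1}(BW^{-1})^\dagger=W^{-2}B^T(BW^{-2}B^T)^{-1} \tag{5}$$

$$E=(I-GB)W^{-2}W_1^2,\qquad F=(I-GB)W^{-2}W_2^2 \tag{6}$$

The second form of $G$ is the definition of the pseudoinverse written out for $BW^{-1}$, which has full row rank.

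*Theorem 1:* Under Assumption 1, the unique solution of problem (4) is

$$u(t)=Eu_s(t)+Fu(t-T)+Gv(t) \tag{7}$$

*Proof:* Denote the right-hand side by $\hat u$. Equation (5) gives $BG=I$, so $BE=BF=0$ and $B\hat u=v(t)$. The feasible points are therefore $\hat u+z$ with $z$ real and $Bz=0$. For such $z$, Eq. (5) gives $z^TW^2G=0$, and hence

$$z^TW^2\hat u=z^T\left[W_1^2u_s(t)+W_2^2u(t-T)\right]$$

This says that the term linear in $z$ vanishes when $J(\hat u+z)$ is expanded. Consequently $J(\hat u+z)=J(\hat u)+\|Wz\|^2$, which exceeds $J(\hat u)$ unless $z=0$. □

### Dynamic Properties

We now come to the main theorem, which locates the poles of the filter (7). Its proof starts from the definitions of $W$, $G$, and $F$.

*Theorem 2:* Under Assumption 1, every eigenvalue $\lambda$ of $F$ is real and satisfies $0\le\lambda\le1$. If $W_1$ is nonsingular, then $0\le\lambda<1$.

*Proof:* Let $Fx=\lambda x$ with $x\in\mathbb{C}^m$ nonzero. We may suppose that $\lambda\ne0$. Equation (5) gives $BG=I$, so $BF=0$ and therefore $Bx=0$. It follows that

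$$x^*W^2G=(Bx)^*(BW^{-2}B^T)^{-1}=0$$

Multiplying $\lambda x=Fx$ from the left by $x^*W^2$ now gives

$$\lambda\,x^*W^2x=x^*W^2(I-GB)W^{-2}W_2^2x=x^*W_2^2x$$

By Eq. (3), this is

$$\lambda=\frac{\|W_2x\|^2}{\|W_1x\|^2+\|W_2x\|^2} \tag{8}$$

which is a real number in $[0,1]$. If $W_1$ is nonsingular, then $W_1x\neq0$ and so $\lambda<1$. □

Equation (8) has a simple meaning. Suppose that $u_s=0$, $v=0$, and the preceding command is a real eigenvector $x$ with $Bx=0$. Every multiple $sx$ is feasible, at the cost

$$s^2\|W_1x\|^2+(s-1)^2\|W_2x\|^2$$

The position penalty pulls $s$ toward 0, and the rate penalty pulls it toward 1. The pole is the optimal $s$, which is a weighted average of 0 and 1.

For singular $W_1$, Ref. 1 notes that the filter is neutrally stable and may or may not be asymptotically stable. The preceding calculation decides which case occurs.

*Corollary 1:* Under Assumption 1, $\|WFx\|\le\|Wx\|$ for all $x$, so the powers of $F$ are bounded. The filter (7) is asymptotically stable if and only if

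$$\mathcal N(B)\cap\mathcal N(W_1)=\{0\} \tag{9}$$

*Proof:* For any $x$, the vector $z=Fx$ satisfies $Bz=0$, and hence $z^*W^2G=0$. By the Cauchy–Schwarz inequality and Eq. (3),

$$\|Wz\|^2=z^*W^2Fx=z^*W_2^2x\le\|W_2z\|\,\|W_2x\|\le\|Wz\|\,\|Wx\|$$

This proves the first claim.

By Theorem 2, asymptotic stability fails exactly when $Fx=x$ for some $x\ne0$. Such an $x$ satisfies $Bx=0$, and Eq. (8) forces $W_1x=0$. Conversely, if $Bx=0$ and $W_1x=0$, then $W_2^2x=W^2x$, and so $Fx=(I-GB)x=x$. □

In design terms, the position weight only has to penalize those actuator combinations that produce no virtual control.

### Steady-State Properties

The steady-state theorem of Ref. 1 assumes that $W_1$ is nonsingular. Corollary 1 lets us replace this hypothesis by a necessary and sufficient one.

*Theorem 3:* Let Assumption 1 hold, and let $u_s$ and $v(t)=v_0$ be constant with $Bu_s=v_0$. The output of the filter (7) converges to $u_s$ from every initial command if and only if Eq. (9) holds. In particular, it does so when $W_1$ is nonsingular.

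*Proof:* Equation (6) gives $E+F=I-GB$, so $u_s=Eu_s+Fu_s+Gv_0$. Subtracting this from Eq. (7) yields

$$u(t)-u_s=F[u(t-T)-u_s]$$

The claim now follows from Corollary 1. □

## Design Examples

Both designs in Ref. 1 have one redundant actuator, so $\mathcal N(B)$ is spanned by a single vector $x$. Because $BF=0$, this vector is an eigenvector and $F$ has rank at most one. The derivation of Eq. (8) applies to any eigenvector with $Bx=0$. The only pole that can be nonzero is therefore available without forming $F$.

### Actuator Dynamics

The first design has $B=[2\;\;1]$, $W_1=I$, $W_2=\mathrm{diag}(12,0)$, and $T=0.02$ s. With $x=(1,-2)^T$, Eq. (8) gives

$$\lambda=\frac{144}{5+144}\approx0.966$$

The corresponding time constant is $-T/\ln\lambda\approx0.59$ s, consistent with the settling time of about 3 s reported in Ref. 1.

### Multivariable Flight Control

The second design uses canards, two elevons, and a rudder, with

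$$B=10^{-2}\times\begin{pmatrix}0&-9.0&9.0&2.7\\19.7&-22.4&-22.4&0\\0&-3.3&3.3&-8.0\end{pmatrix}$$

and the weights $W_1=2I$ and $W_2=\mathrm{diag}(8,10,10,20)$. Here $x=(44.8,\,19.7,\,19.7,\,0)^T$, and

$$\lambda\approx\frac{206{,}069}{11{,}133+206{,}069}\approx0.949$$

This agrees with the value 0.95 computed from $F$ in Ref. 1.

If only the canard position is penalized, with $W_1=\mathrm{diag}(2,0,0,0)$, the position weight has rank one. Assumption 1 and Eq. (9) still hold, so the filter remains asymptotically stable. Its nonzero pole moves to about 0.96.

## Conclusions

Härkegård's stability theorem for the nonsaturated dynamic allocator has been proved under its original assumptions in two steps. An eigenvector with a nonzero eigenvalue produces no virtual control, and one inner product then expresses the eigenvalue as the ratio of the rate penalty to the total penalty.

Under the same assumptions, this ratio shows that asymptotic stability is lost exactly when some nonzero actuator combination produces no virtual control and carries no position penalty. Like the original theorem, these results concern the filter with constant matrices and inactive actuator limits.
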